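# The Capacity of Relaxed Wasserstein Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Relaxed Wasserstein (RW) distance is an optimal transport cost built from a convex function $\phi$, which is meant to be adapted to the data. We ask how much this freedom can fit: given $n$ pairs of points in $\mathbb R^d$, is there a $\phi$ that makes the given pairing the optimal plan? For rotation-invariant random pairs on the sphere, the answer changes at $n=1/p$, up to factors polynomial in $d$. Here $p\ge e^{-O(d)}$ is the probability that an independent uniform point sees a pair at an obtuse angle. In particular, RW distances can fit about $(27/16)^{d/2}$ pairs of unrelated points, while Mahalanobis costs fit $O(d^2)$. At this threshold, the number of pairs that must be discarded jumps from zero to about $(3/2)^{d/2}$. It becomes a positive fraction of the sample at a second threshold, $2^{d/2}$.

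## 1. Introduction

Guo, Hong, Lin and Yang [1] proposed RW distances as losses for generative adversarial networks. The ground cost is the Bregman divergence of a convex function $\phi$. They argue that this flexibility helps to match the geometry of the data, and they leave the choice of $\phi$ open. For a given $\phi$, optimal plans are well understood through a reduction to quadratic transport [2, 3]. A natural way to choose $\phi$ is to fit it to pairs that are known to belong together, as in inverse optimal transport [4, 5] and Bregman divergence learning [6]. Such a fit is informative only if unrelated pairs could not have been fitted equally well. This is the capacity question that Cover [7] answered for linear classifiers.

The closest results concern a fixed cost or a linear geometry. For Gaussian pairs with correlation $\rho>0$, the true pairing is optimal for the Euclidean cost up to about $(1-\rho^2)^{-d/4}$ pairs [8]. See [9, 10] for other regimes and [11] for unknown linear geometry. Cover's counting argument handles finite-dimensional families of costs. It gives nothing for all Bregman costs, because each new pair brings $d+1$ new parameters, the value and gradient of $\phi$ at a new point. To our knowledge, the capacity of this class has not been studied.

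In this paper, we determine it for rotation-invariant data on the sphere. Our contributions are as follows.

First, we reduce the question to a linear program and describe its dual. This step is a finite version of ideas of Afriat [12] and of Carlier, Dana and Galichon [13]. Second, we locate the threshold within a factor polynomial in $d$. As in threshold results for random convex hulls [14, 15], it is governed by the measure of a cap. The new difficulties are that every pair must be fitted, including exponentially rare ones, and that $\phi$ obeys no bound on its size or curvature. Finally, we compute how many pairs must be discarded above the threshold. For unrelated pairs, the first obstruction comes from the rare pairs whose inner product is close to $-1/3$.

**Organization.** Section 2 defines realizable pairings and the random model. Section 3 states and proves the results. Section 4 compares several data models and families of costs, and Section 5 concludes.

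**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $z_V$ for the orthogonal projection of $z$ onto a subspace $V$, and $\lambda$ for the uniform probability measure on the unit sphere $\mathbb S$ of $\mathbb R^d$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $d$. The symbol $d^{O(1)}$ denotes a factor between $d^{-C}$ and $d^{C}$. "With high probability" means with probability tending to one as $d\to\infty$.

## 2. Realizable pairings

A *Bregman function* is a strictly convex, continuously differentiable $\phi:\mathbb R^d\to\mathbb R$. Following [1], put
$$
B_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle,\qquad RW_\phi(\mu,\nu)=\inf_{\pi}\int B_\phi\,d\pi ,
$$
where $\pi$ ranges over the couplings of $\mu$ and $\nu$.

A *pairing* is a list $(x_1,y_1),\dots,(x_n,y_n)$ in which the $x_i$ are distinct and the $y_i$ are distinct. It is *realizable* if, for some Bregman function $\phi$, the coupling $\frac1n\sum_i\delta_{(x_i,y_i)}$ is the unique optimal plan for $RW_\phi$ between its marginals. Optimality and realizability both pass to sublists. The *defect* $\Delta$ of a pairing is the least number of pairs whose removal leaves a realizable pairing.

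**Remark 1.** Only the term $-\langle\nabla\phi(y),x\rangle$ of $B_\phi$ involves both points. Hence the pairing is optimal exactly when the identity maximizes
$$
\sum_{i,j}P_{ij}\langle\nabla\phi(y_i),x_j\rangle \tag{1}
$$
over doubly stochastic matrices $P$.

A random pair $(x,y)$ is *isotropic* if $x,y$ are almost surely linearly independent and $(Ox,Oy)$ has the law of $(x,y)$ for every orthogonal matrix $O$. The direction $m=(x+y)/\|x+y\|$ is then uniform on $\mathbb S$. Among finitely many independent isotropic pairs, the points of any $d/2$ or fewer pairs are almost surely linearly independent.

For unit vectors $x,y$, let $\omega\in(0,\pi/2)$ be half the angle between them, so that $\|x+y\|=2\cos\omega$. Let $\sigma(\omega)$ be the $\lambda$-measure of a cap of angular radius $\omega$. For $w\in\mathbb S$ we have
$$
\langle x-w,y-w\rangle=2\cos\omega\,(\cos\omega-\langle m,w\rangle).
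$$
Our main parameter is therefore
$$
p=\mathbb P\big(\langle x-w,y-w\rangle\le0\big)=\mathbb E\,\sigma(\omega),
$$
where $w\sim\lambda$ is independent of the pair.

**Remark 2.** We have $\sigma(\omega)=\kappa_d\int_0^\omega\sin^{d-2}\theta\,d\theta$ with $\kappa_d\asymp\sqrt d$. The integral lies between $\frac1{d-1}\sin^{d-1}\omega$ and $\frac\pi2\sin^{d-1}\omega$. Thus
$$
\sigma(\omega)=d^{O(1)}\sin^{d-1}\omega,\qquad \frac{\partial\log\sigma(\omega)}{\partial\log\tan\omega}=\frac{\kappa_d\sin^{d-1}\omega\,\cos\omega}{\sigma(\omega)}\le d\cos\omega . \tag{2}
$$

## 3. Main Results

We begin with a dual description of realizability. Let $X$ and $Y$ be the matrices with rows $x_i$ and $y_i$.

**Proposition 1.** *The following are equivalent.*

(i) *The pairing is realizable.*

(ii) *There are $z_i\in\mathbb R^d$ and $u_i,v_i\in\mathbb R$ such that, for all $i\ne j$,*
$$
u_j-u_i>\langle z_i,x_j-x_i\rangle,\qquad v_j-v_i>\langle z_i,y_j-y_i\rangle. \tag{3}
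$$

(iii) *If $P,Q$ are doubly stochastic and $PX+QY=X+Y$, then both are the identity.*

*Proof.* Assume (i), and set $z_i=\nabla\phi(y_i)$ and $v_i=\phi(y_i)$. Strict convexity gives the second family in (3). Strict complementary slackness in the linear program (1) gives the first.

Assume (ii). The function $\max_i\{v_i+\langle z_i,\cdot-y_i\rangle\}$ is affine near each $y_i$, with gradient $z_i$. Mollify it at a small scale and add $\varepsilon\|\cdot\|^2$. This gives a Bregman function with $\nabla\phi(y_i)=z_i+2\varepsilon y_i$. For small $\varepsilon$, the first family in (3) still holds with these gradients. Summing it against $P_{ij}$ proves (i).

By Gordan's theorem of the alternative, (ii) fails exactly when a nontrivial nonnegative combination of the inequalities (3) cancels all the unknowns. Call its coefficients $P_{ij},Q_{ij}$, for $i\ne j$. Cancelling $u$ and $v$ means that each row sum equals the corresponding column sum. Cancelling $z_i$ means that
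$$
\sum_{j\ne i}\big(P_{ij}(x_j-x_i)+Q_{ij}(y_j-y_i)\big)=0. \tag{4}
$$
After scaling down and filling in the diagonals, this is the negation of (iii). ∎

We will use two sufficient conditions. Call $i$ *exposed* in an index set $J\ni i$ if some vector $e$ satisfies $\langle e,x_j-x_i\rangle<0$ and $\langle e,y_j-y_i\rangle<0$ for all $j\in J\setminus\{i\}$.

**Proposition 2.** *A pairing is realizable under either of the following conditions.*

(a) *For each $i$, the closed ball with diameter $[x_i,y_i]$ contains no point of another pair.*

(b) *Every nonempty index set has an exposed element.*

*Proof.* For (a), take $z_i=(x_i+y_i)/2$, $u_i=\|x_i\|^2/2$ and $v_i=\|y_i\|^2/2$ in (3).

For (b), suppose that $P,Q$ violate (iii), and let $J=\{i:P_{ii}<1\text{ or }Q_{ii}<1\}$. All nonzero off-diagonal entries lie in $J\times J$. If $i$ is exposed in $J$, the inner product of (4) with $e$ gives a contradiction. ∎

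Condition (a) says that all pairs are edges of the Gabriel graph [16]. A union bound verifies it only for $n\ll p^{-1/2}$. Our main theorem shows that the capacity is the square of this number.

**Theorem 3.1.** *For every $A>0$ there is $C$ such that the following holds for $d\ge C$. Consider $n$ independent copies of an isotropic pair of unit vectors with $p\ge e^{-Ad}$.*

(i) *If $np\le d^{-C}$, then with probability at least $1-e^{-d}$ the pairing is realizable.*

(ii) *If $np\ge Cd^4$, then with probability at least $1-e^{-d}$ no Bregman function makes the pairing optimal, even with ties.*

The proof needs three lemmas. For $\|z\|>1$, define the cap $K(z)=\{w\in\mathbb S:\langle z,w\rangle\ge1\}$. The tangent of its angular radius is $t(z)=\sqrt{\|z\|^2-1}$. The first lemma tilts a cap away from a random subspace at a bounded cost per dimension.

**Lemma 3.2.** *Let $V$ be a subspace, and let $z,q\in V$ satisfy $\|z\|>1$, $\|q\|=1$ and $|\langle z,q\rangle|\le1$. Let $g_1,\dots,g_l$ be a uniformly random orthonormal system in $q^\perp$. Assume that $\dim V+l\le\eta d$ and $0\le\beta\le(1-2\eta)d$. Then there is a random vector $z'$ such that $z'_V=z$, the projection of $z'$ onto $\operatorname{span}(q,g_1,\dots,g_l)$ has norm at most one, and*
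$$
\mathbb E\big(t(z')/t(z)\big)^\beta\le(C/\eta)^{l/2}.
$$

*Proof.* We add one vector at a time, starting from $U=\operatorname{span}(q)$. Suppose that $U\subseteq V$, $z\in V$ and $a=\|z_U\|\le1$. Let $g$ be a uniform unit vector in $U^\perp$.

Write $t=t(z)$, and let $e\in V\cap U^\perp$ be the direction of $z-z_U$. Then
$$
|\langle z,g\rangle|=\sqrt{t^2+1-a^2}\,|\langle e,g\rangle|\le t|\langle e,g\rangle|+\sqrt{1-a^2}.
$$
So we can choose $\delta$ with $|\delta|\le t|\langle e,g\rangle|$ and $|\langle z,g\rangle-\delta|\le\sqrt{1-a^2}$. Put $h=g-g_V$ and $z'=z-\delta h/\|h\|^2$. Then $z'_V=z$, the projection of $z'$ onto $U+\mathbb Rg$ has norm at most one, and
$$
t(z')^2\le t^2\big(1+\langle e,g\rangle^2/\|h\|^2\big).
$$

Let $r=d-\dim V$. Writing $g$ as a normalized Gaussian vector shows that the reciprocal of the last factor has the $\mathrm{Beta}(r/2,1/2)$ law. Since $r-\beta\ge\eta d\ge1$,
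$$
\mathbb E\big(t(z')/t\big)^\beta\le\frac{\mathrm B(\frac{r-\beta}2,\frac12)}{\mathrm B(\frac r2,\frac12)}\le\Big(\frac{Cr}{r-\beta}\Big)^{1/2}\le(C/\eta)^{1/2}.
$$
Now add $g$ to both $U$ and $V$, replace $z$ by $z'$, and repeat conditionally on the past. ∎

The second lemma turns optimality into an inequality between nonnegative numbers. This is what allows us to work without any bound on $\phi$.

**Lemma 3.3.** *Let a pairing indexed by $I$ be optimal for some Bregman function. Assume that the convex hulls of $\{x_j\}$ and of $\{y_j\}$ both contain the origin. Then there are $u_j,v_j\ge0$ with the following property. If $a,b$ are probability vectors on $I\setminus\{i\}$ and $\sum_j(a_jx_j+b_jy_j)=\Lambda(x_i+y_i)$ with $\Lambda\ge1$, then*
$$
\Lambda(u_i+v_i)<\sum_j(a_ju_j+b_jv_j).
$$

*Proof.* As in Proposition 1, we obtain (3), except that the first family may hold with equality. For probability vectors $a,b$ on $I$, write
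$$
s(a,b)=\sum_j(a_jx_j+b_jy_j),\qquad H(a,b)=\sum_j(a_ju_j+b_jv_j).
$$
Averaging (3) gives
$$
H(a,b)\ge u_i+v_i+\langle z_i,\,s(a,b)-x_i-y_i\rangle, \tag{5}
$$
with strict inequality if $b_i<1$.

The linear program that minimizes $H$ subject to $s=0$ is feasible. By duality, its value is $u_0+v_0$ for some $u_0,v_0,z_0$ satisfying
$$
u_j\ge u_0+\langle z_0,x_j\rangle,\qquad v_j\ge v_0+\langle z_0,y_j\rangle\qquad(j\in I).
$$
Subtract these two affine functions from $u$ and $v$, and subtract $z_0$ from every $z_i$. This preserves (5), makes $u,v$ nonnegative, and makes the value of the program zero.

At a minimizer, (5) now reads $\langle z_i,x_i+y_i\rangle\ge u_i+v_i$. Inserting this bound into (5) for the given $a,b$ proves the claim. ∎

The third lemma shows that these inequalities are contradictory once each pair has enough neighbors.

**Lemma 3.4.** *Let $0<\gamma\le1$ and $0<\omega_1<\pi/2$. Consider $2N$ independent copies of an isotropic pair satisfying*
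$$
\|x\|\ge1,\qquad\|y\|\ge1,\qquad(1+\gamma)\|x+y\|\le2\cos\omega_1 .
$$
*Assume that $D=N\sigma(\omega_1)\ge C\gamma^{-2}(d+\log N)$, where $C$ is a large absolute constant.*

(a) *With probability at least $1-e^{-2d}$, no Bregman function makes the pairing optimal.*

(b) *If $\gamma$ and $\omega_1$ are fixed as $d\to\infty$, there is $\delta>0$ such that, with high probability, the same is true of every sublist of at least $(2-\delta)N$ pairs.*

*Proof.* Put $\varepsilon=\gamma/12$, and split the index set $J$ into two halves of size $N$. Call $j$ an *$x$-neighbor* of $i$ if they lie in opposite halves and the angle between $m_i$ and $x_j$ is at most $\omega_1$. Define $y$-neighbors in the same way.

We use the Vapnik–Chervonenkis inequality in the following form [17]. For $M\ge Cd/\varepsilon^2$ independent samples from a law on $\mathbb R^d$, the empirical measure is within $\varepsilon$ of that law on all half-spaces, except with probability $e^{-\varepsilon^2M/2}$.

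We claim that, with probability at least $1-e^{-2d}$, the following three properties hold for $x$ and likewise for $y$.

1. Each index has between $(1-\varepsilon)D$ and $(1+\varepsilon)D$ neighbors, and is a neighbor of at most $(1+\varepsilon)D$ indices.
2. Any three quarters of the points $x_j$ have the origin in their convex hull.
3. For each $i$, after any $\varepsilon D$ or fewer of its neighbors are removed, the remaining ones carry a probability vector $a$ with
$$
\max_ja_j\le\frac1{(1-5\varepsilon)D},\qquad \sum_ja_jx_j=\theta m_i\quad\text{for some }\theta\ge\cos\omega_1 .
$$

Property 1 follows from Chernoff's bound. Property 2 follows from the Vapnik–Chervonenkis inequality, since half-spaces bounded by hyperplanes through the origin have probability $1/2$.

For property 3, condition on $m_i$ and on the set of neighbors of $i$. The projections $\xi_j$ of their points $x_j$ onto $m_i^\perp$ are independent, identically distributed and symmetric. For every vector $\ell$, the function
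$$
\xi\mapsto\min\{2,(1-\langle\ell,\xi\rangle)_+\}=\int_0^2\mathbf 1\{\langle\ell,\xi\rangle<1-t\}\,dt
$$
therefore has mean one. Given property 1, its sum over the neighbors is at least $(1-3\varepsilon)D$ for all $\ell$ simultaneously, except with probability $e^{-c\varepsilon^2D}$. After the removal, the sum is at least $(1-5\varepsilon)D$. Linear programming duality over the remaining neighbors gives
$$
\max\Big\{\sum_jw_j:\ 0\le w_j\le1,\ \sum_jw_j\xi_j=0\Big\}=\min_\ell\sum_j(1-\langle\ell,\xi_j\rangle)_+\ge(1-5\varepsilon)D .
$$
Normalizing a maximizer gives $a$. A union bound over $i$ proves the claim.

Suppose now that a sublist $I\subseteq J$ with $|I|\ge\frac34|J|$ is optimal. Take $u,v$ from Lemma 3.3 and put $h_i=u_i+v_i$. Given a set $S\supseteq J\setminus I$, call $i$ *bad* if more than $\varepsilon D$ of its $x$-neighbors, or more than $\varepsilon D$ of its $y$-neighbors, lie in $S$. Otherwise call it *good*.

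For each good $i\in I$, property 3 gives vectors $a,b$ supported outside $S$ to which Lemma 3.3 applies with $\Lambda\ge1+\gamma$. Sum the resulting inequalities. By property 1, each $u_j$ and each $v_j$ receives total weight at most $(1+\varepsilon)/(1-5\varepsilon)\le1+\gamma$. Provided that $I$ contains a good index, we obtain
$$
\sum_{i\in I,\ i\text{ good}}h_i<\sum_{j\in J\setminus S}h_j. \tag{6}
$$

**Proving (a):** Take $I=J$ and $S=\emptyset$. The two sides of (6) are equal, which is a contradiction.

**Proving (b):** We show below that for a small fixed $\delta$, with high probability,
$$
\text{every }S\text{ with }|S|\le3\delta N\text{ has at most }\delta N\text{ bad indices}. \tag{7}
$$
Granting this, let $|J\setminus I|\le\delta N$. Let $S$ consist of $J\setminus I$ and the $\lceil\delta N\rceil$ indices of $I$ with the largest $h_i$. The left side of (6) omits at most $\delta N$ terms of $\sum_Ih_i$, while the right side omits the $\lceil\delta N\rceil$ largest. This contradicts (6).

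We prove (7) by comparing the sampled neighbor graph with its population version, in the spirit of sampling bounds for the cut norm [18]. For $m,w\in\mathbb S$, put
$$
k(m,w)=\mathbf 1\{\langle m,w\rangle\ge\cos\omega_1\}/\sigma(\omega_1).
$$
For probability measures $\mu,\nu$ on $\mathbb S$, define
$$
\Gamma(\mu,\nu)=\sup\Big\{\iint k(m,w)f(m)g(w)\,d\mu(m)\,d\nu(w):\ 0\le f,g\le1,\ \int f\,d\mu\le3\delta,\ \int g\,d\nu\le3\delta\Big\}.
$$

There are four neighbor graphs, one for each half and each of $x,y$. In each graph, the directions on the two sides have independent empirical measures $\hat\mu,\hat\nu$, each formed from $N$ uniform points. If (7) fails, one graph accounts for more than $\delta N/4$ bad indices. That graph has $\Gamma(\hat\mu,\hat\nu)>\varepsilon\delta/4$, so it suffices to exclude this event.

Fix $\nu$, and write $F_g=\int k(\cdot,w)g(w)\,d\nu(w)$. The supremum over $f$ equals
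$$
\min_{t\ge0}\Big\{3\delta t+\int(F_g-t)_+\,d\mu\Big\}.
$$
For $\mu=\lambda$, the minimum is attained at some $t\le1$, because $\int F_g\,d\lambda\le3\delta$. Let $\zeta_i$ be independent random signs. Symmetrization and the contraction inequality [17] give
$$
\mathbb E\big(\Gamma(\hat\mu,\nu)-\Gamma(\lambda,\nu)\big)_+\le4\,\mathbb E\sup_{g,\ 0\le t\le1}\Big|\frac1N\sum_i\zeta_i\big(F_g(m_i)-t\big)\Big|\le\frac8{\sqrt D}.
$$
The last step uses $|g|\le1$ and $\mathbb E\,k(m_i,w)^2=N/D$ for each $w$. Apply this bound conditionally on $\nu=\hat\nu$, and then with the two sides exchanged. We get $\Gamma(\hat\mu,\hat\nu)\le\Gamma(\lambda,\lambda)+o(1)$ with high probability.

The supremum defining $\Gamma(\lambda,\lambda)$ may be restricted to indicators of sets of measure $3\delta$. For a kernel that is nondecreasing in $\langle m,w\rangle$, concentric caps maximize the integral among sets of given measures, by the rearrangement inequality of Baernstein and Taylor [19].

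Under the law $k\,d\lambda\,d\lambda$, the inner product $\langle m,w\rangle$ tends to $\cos\omega_1$ in probability. So the first coordinates of $m$ and $w$, multiplied by $\sqrt d$, converge in law to standard normal variables $G,G'$ with correlation $\cos\omega_1<1$. Hence
$$
\Gamma(\lambda,\lambda)\to\mathbb P(G\ge\tau,\ G'\ge\tau),\qquad\text{where }\mathbb P(G\ge\tau)=3\delta .
$$
The limit is at most $\mathbb P(G+G'\ge2\tau)$, which is $o(\delta)$ as $\delta\to0$. Choosing $\delta$ so that it is below $\varepsilon\delta/8$ proves (7). ∎

**Proof of Theorem 3.1.** Constants in this proof may depend on $A$.

**Proving (i):** We show that a failure forces a large merging tree to appear, and then count such trees. The counting is in the style of witness-tree arguments [20].

Define $\omega_*$ by $\sigma(\omega_*)=p$, and put $\beta=d\cos\omega_*$. By (2) and $p\ge e^{-Ad}$, we have $\beta\le(1-2\eta)d$ for some $\eta=\eta(A)>0$. Let $L=\lfloor\eta d/4\rfloor$ and
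$$
W(z)=\max\{\lambda(K(z)),\,p\}.
$$
The derivative bound in (2) gives
$$
W(z')\le\big(t(z')/t(z)\big)^\beta\,W(z)\qquad\text{whenever }\|z'\|\ge\|z\|. \tag{8}
$$

A *cluster* $T$ is a set of fewer than $2L$ pairs with a distinguished root $i$. Let $z(T)$ be the vector of least norm satisfying
$$
\langle z,x_i\rangle=\langle z,y_i\rangle=1,\qquad|\langle z,w\rangle|\le1\ \text{ for all points }w\text{ of }T. \tag{9}
$$
It exists by linear independence. It has norm greater than one, lies in the span of the points of $T$, and is equivariant under orthogonal maps. For a single pair, $K(z(T))$ has angular radius $\omega$.

Suppose that the pairing is not realizable. By Proposition 2(b), some nonempty set $J$ has no exposed element. Then, for every cluster $T\subseteq J$, the cap $K(z(T))$ contains a point of a pair in $J\setminus T$. To see this, take a vector $z^0$ whose inner product is $0$ with $x_i,y_i$ and $1$ with the other points of $T$. If the cap contained no such point, $z(T)-\varepsilon z^0$ would expose $i$ in $J$ for small $\varepsilon$.

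Partition $J$ into singletons. While all clusters have fewer than $L$ pairs, repeat the following step. Take a smallest cluster $T$, and mark a point $q\in K(z(T))$ belonging to another cluster $T'$. Attach $T$ to $T'$, keeping the root of $T'$. The step is always possible, so the process produces a cluster of size $s$ with $L\le s<2L$.

The *history* of this cluster is an ordered binary tree with $s$ labelled leaves and one marked point for each merge. There are at most $4^sn^s(2s)^s$ possible histories of size $s$. Whenever a pair belongs to the attached cluster, the size of its cluster at least doubles. Therefore
$$
\sum_{\text{merges}}|T|\le s\log_2s. \tag{10}
$$

For a fixed history $\tau$, let $E_\tau$ be the event that, at every merge, the marked point lies in the cap of the attached cluster. Let $T_\tau$ be the final cluster, and put
$$
M_\tau=\mathbb E\big[\mathbf 1_{E_\tau}W(z(T_\tau))\big].
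$$
A single leaf has $M_\tau\le2p$. If the last merge attaches $T$, with history $\tau_1$, to $T'$, with history $\tau_2$, we claim that
$$
M_\tau\le C^{|T|}M_{\tau_1}M_{\tau_2}. \tag{11}
$$

To prove this, condition on the points of $T'$, including the marked point $q$. By isotropy, we may write the points of $T$ as $OT_0$, where $T_0$ is an independent copy of $T$ and $O$ is a Haar orthogonal matrix. Condition also on $T_0$, which determines $E_{\tau_1}$. The last merge is valid exactly when $w=O^{-1}q$ lies in $K(z(T_0))$. This has probability $\lambda(K(z(T_0)))\le W(z(T_0))$.

Next condition on $w$. Choose $2|T|$ orthonormal vectors in $w^\perp$ which, together with $w$, span a space containing $T_0$. Their images under $O$ form a uniform orthonormal system in $q^\perp$. Apply Lemma 3.2 with $z=z(T')$ and with $V$ the span of $T'$. The resulting $z'$ satisfies (9) for the merged cluster, so $\|z(T_\tau)\|\le\|z'\|$. By (8), the conditional expectation of $W(z(T_\tau))$ is at most $(C/\eta)^{|T|}W(z(T'))$. Integrating proves (11).

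Induction using (10) and (11) yields
$$
p\,\mathbb P(E_\tau)\le M_\tau\le(2p)^sC^{s\log_2s}.
$$
Since $s\le d$, a union bound over histories shows that the failure probability is at most
$$
p^{-1}\sum_{s\ge L}\big(np\,d^{C_1}\big)^s
$$
for some constant $C_1$. If $np\le d^{-C_1-1}$, this is at most $2e^{Ad}d^{-L}\le e^{-d}$ for large $d$.

**Proving (ii):** We apply Lemma 3.4 to the pairs with a suitably large angle. Since
$$
p=\int_0^{1/2}\mathbb P(\sigma(\omega)\ge a)\,da\le\frac p2+\log\frac1p\cdot\sup_{a\ge p/2}a\,\mathbb P(\sigma(\omega)\ge a),
$$
there is $\omega_0<\pi/2$ with
$$
\sigma(\omega_0)\ge\frac p2,\qquad\sigma(\omega_0)\,\mathbb P(\omega\ge\omega_0)\ge\frac p{3Ad}.
$$
In particular, $\sin\omega_0\ge c$ by (2).

Define $\omega_1$ by $\tan\omega_1=(1-1/d)\tan\omega_0$. Then (2) gives $\sigma(\omega_1)\ge\sigma(\omega_0)/4$. Also,
$$
\frac{\cos^2\omega_0}{\cos^2\omega_1}\le1-\frac{\sin^2\omega_0}d,
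$$
so $\cos\omega_1\ge(1+\gamma)\cos\omega_0$ with $\gamma=c/d$.

Take $N=\lceil C_2d^3/\sigma(\omega_1)\rceil$. For large $d$ we have $\log N\le(A+1)d$, so the condition on $D$ in Lemma 3.4 holds when $C_2$ is large. If $np\ge Cd^4$, the expected number of pairs with $\omega\ge\omega_0$ is at least $4N$. There are then at least $2N$ such pairs, except with probability $e^{-N/2}$. Given their indices, they are independent copies of an isotropic pair. Lemma 3.4(a), applied to $2N$ of them, completes the proof. ∎

We now turn to unrelated pairs and describe what happens above the threshold. Let
$$
f(s)=4s^2(1-s).
$$
This function increases on $[0,2/3]$, satisfies $f(1/2)=1/2$, and attains its maximum on $[0,1]$ at $f(2/3)=16/27$.

**Theorem 3.5.** *Let all the $x_i$ and $y_i$ be independent and uniform on $\mathbb S$. Then $p=d^{O(1)}(16/27)^{d/2}$. For fixed $\alpha>1$ and $n=\lceil\alpha^{d/2}\rceil$, the following hold with high probability.*

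(i) *If $\alpha<27/16$, then $\Delta=0$.*

(ii) *If $27/16<\alpha\le2$, then $\Delta=s_\alpha^{-d/2+o(d)}$, where $s_\alpha\in[1/2,2/3)$ solves $f(s_\alpha)=1/\alpha$.*

(iii) *If $\alpha>2$, then $\Delta\ge c_\alpha n$ for some $c_\alpha>0$.*

*Proof.* The angle $2\omega$ has density $\kappa_d\sin^{d-2}$, and $\sin^2(2\omega)\sin^2\omega=f(\sin^2\omega)$. By (2) and Laplace's method, $p=d^{O(1)}f(2/3)^{d/2}$. Theorem 3.1(i) now gives (i).

The same calculation shows that, for fixed $s\in[1/2,2/3)$,
$$
n\,\mathbb P(\sin^2\omega\ge s)=d^{O(1)}\Big(\frac{\alpha f(s)}s\Big)^{d/2},\qquad
\mathbb E\big[\sigma(\omega)\mid\sin^2\omega<s\big]=d^{O(1)}f(s)^{d/2}. \tag{12}
$$

The upper bound in (ii) is trivial for $\alpha=2$. For $\alpha<2$, take $1/2<s<s_\alpha$ and discard the pairs with $\sin^2\omega\ge s$. Since $\alpha f(s)<1$, Theorem 3.1(i) applies to the conditional law of the remaining pairs. Markov's inequality and (12) bound the number discarded. Let $s\uparrow s_\alpha$.

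For the lower bounds, take any $s\in[1/2,2/3)$ with $\alpha f(s)>1$. Let $N$ be the integer part of a quarter of the first quantity in (12). With high probability, at least $2N$ pairs have $\sin^2\omega\ge s$. Fix $\omega_1$ with
$$
\frac s{\alpha f(s)}<\sin^2\omega_1<s.
$$
Then $D=N\sigma(\omega_1)$ grows exponentially, and Lemma 3.4(b) applies with a fixed $\gamma$. Thus $\Delta\ge\delta N$. Letting $s\downarrow s_\alpha$ proves (ii), and taking $s=1/2$ proves (iii). ∎

**Remark 3.** As $\alpha\downarrow27/16$, we have $s_\alpha\uparrow2/3$. So the defect jumps from zero to about $(3/2)^{d/2}$ on the exponential scale. The responsible pairs have $\langle x,y\rangle=1-2s_\alpha\approx-1/3$, whereas a typical pair is nearly orthogonal.

The second threshold also holds for Gaussian data, with any correlation.

**Proposition 3.** *Let the pairs be independent, and let the $d$ coordinate pairs of each be independent standard bivariate normal variables with fixed correlation $\rho\in(-1,1)$. Let $n=\lceil\alpha^{d/2}\rceil$ with $\alpha>1$ fixed. With high probability, $\Delta=o(n)$ if $\alpha<2/(1-\rho)$, and $\Delta\ge c_{\alpha,\rho}\,n$ if $\alpha>2/(1-\rho)$.*

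*Proof.* Realizability is invariant under scaling, so divide all points by $\sqrt d$. Keep the pairs for which $\|x\|$, $\|y\|$ and $\langle x,y\rangle$ are within a small fixed $\eta$ of $1$, $1$ and $\rho$. With high probability this discards $o(n)$ pairs. Given their indices, the kept pairs are independent and isotropic. Put $r=\sqrt{(1+\rho)/2}$.

A kept point $w$ lies in the ball with diameter $[x_i,y_i]$ of another kept pair only if $\langle m_i,w\rangle/\|w\|\ge r-O(\eta)$. By (2), this has probability at most $(1-r^2+O(\eta))^{d/2}$. If $\alpha(1-r^2)<1$ and $\eta$ is small, only $o(n)$ balls contain such a point. Discard their pairs and apply Proposition 2(a).

If $\alpha(1-r^2)>1$, fix $\omega_1$ with $\cos\omega_1>r$ and $\alpha\sin^2\omega_1>1$. Divide the kept points by $1-\eta$. For small $\eta$ and $\gamma$, Lemma 3.4(b) applies with $N=\lfloor n/3\rfloor$. ∎

## 4. Examples

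Table 1 collects the thresholds. The fourth row is Theorem 3.1 with $\sin^2\omega=(1-\rho)/2$. It shows that the capacity is exponential even for negatively correlated pairs.

**Table 1.** Number of pairs that can be made optimal. Exponential entries omit subexponential factors.

| Data | Costs | Pairs fitted | Capacity |
|---|---|---|---|
| Independent on $\mathbb S$ | Mahalanobis | all | $O(d^2)$ |
| Independent on $\mathbb S$ | Bregman | all | $(27/16)^{d/2}$ |
| Independent on $\mathbb S$ | Bregman | all but $o(n)$ | $2^{d/2}$ |
| Isotropic on $\mathbb S$, $\langle x,y\rangle=\rho$ | Bregman | all | $(2/(1-\rho))^{d/2}$ |
| Gaussian, $\rho>0$ | Euclidean [8] | all | $(1-\rho^2)^{-d/4}$ |
| Gaussian, $-1<\rho<1$ | Bregman | all but $o(n)$ | $(2/(1-\rho))^{d/2}$ |

The first row is Cover's argument [7]. Suppose that $\phi$ is restricted to a $k$-dimensional linear space. Unique optimality requires
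$$
\langle x_{2j-1}-x_{2j},\,\nabla\phi(y_{2j-1})-\nabla\phi(y_{2j})\rangle>0\qquad\text{for }j\le M=\lfloor n/2\rfloor .
$$
These conditions are linear in $\phi$, and swapping $x_{2j-1}$ with $x_{2j}$ flips their signs independently. They can therefore all be met with probability at most $2^{1-M}\sum_{l<k}\binom{M-1}{l}$. This tends to zero if $n\ge5k$ and $k\to\infty$. Mahalanobis costs have $k=d(d+1)/2$.

Our results also give the interpolation capacity of compositions of convex gradients. Condition (3) says that $x_i\mapsto z_i\mapsto y_i$ consists of two strictly cyclically monotone steps, each the gradient of a convex function. With three steps, every pairing is possible when $d\ge2$. Choose an orthonormal basis in which the first coordinates $x_{i1}$ are distinct and the second coordinates $y_{i2}$ are distinct, and use
$$
x_i\ \mapsto\ x_{i1}e_1+\varepsilon y_{i2}e_2\ \mapsto\ \varepsilon x_{i1}e_1+y_{i2}e_2\ \mapsto\ y_i .
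$$
The outer steps are strictly cyclically monotone at $\varepsilon=0$, hence for small $\varepsilon>0$. The middle step is the positive definite linear map $\operatorname{diag}(\varepsilon,\varepsilon^{-1},1,\dots,1)$. Thus RW plans correspond to the last depth at which the capacity is finite.

## 5. Conclusion

For rotation-invariant data on the sphere, one obtuse-angle probability determines how many pairs a choice of $\phi$ can make optimal. Unrelated pairs can be fitted exactly up to about $(27/16)^{d/2}$ samples, and almost exactly up to about $2^{d/2}$. Below these sizes, the existence of a fitting Bregman cost is by itself no evidence of structure, unless $\phi$ is restricted.

Three questions remain open: the precise power of $d$ in Theorem 3.1, the threshold for an exact fit when the data do not lie on a sphere, and whether almost all pairs must be discarded above the second threshold.
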